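# The Optimal Gradient Complexity of Finite-Sum Sampling under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a Gibbs distribution on $\mathbb R^d$ whose potential is an average of $n$ smooth non-convex functions and which satisfies a Log-Sobolev inequality with condition number $\kappa$. For every $\delta>0$, we give a variance-reduced Langevin algorithm that reaches KL-divergence $\epsilon$ from a cold start with $\tilde O(n+\kappa(n+d)^{1/2+\delta})$ component gradients. The dependence on $1/\epsilon$ is polylogarithmic. The best previous bound for variance reduction was $\tilde O(n+\kappa\sqrt{nd})$. Together with a lower bound and a known full-gradient sampler, this shows that the minimax complexity is $n+\kappa\min\{n,\sqrt{n+d}\}$, up to subpolynomial factors, whenever $d\ge\log_2\kappa$. The main new tool is a computable majorant of the Gram matrix of the component gradients that varies slowly in operator norm.

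## 1 Introduction

### 1.1 Background and Organization

When a potential is an average of $n$ terms, a full gradient costs $n$ component gradients. Welling and Teh (2011) ran Langevin dynamics on mini-batches, and Dubey et al. (2016) added variance reduction. Kinoshita and Suzuki (2022) analyzed two such schemes, SVRG-LD and SARAH-LD, under smoothness and a Log-Sobolev inequality (LSI). They obtained the complexity $\tilde O((n+d\sqrt n/\epsilon)\kappa^2)$ and suggested that this order could be tight for variance-reduced Langevin methods. Building on Lee et al. (2021), Chen et al. (2026) reached $\tilde O(n+\kappa\sqrt{nd})$ with a proximal sampler. They left the optimal finite-sum complexity as an open problem.

Optimization provides a benchmark. Under the Polyak–Łojasiewicz (PL) condition, the analogue of LSI, $\tilde O(n+\kappa\sqrt n)$ gradients suffice in every dimension (Li et al., 2021). Sampling looks harder because the Brownian noise moves the iterate by $\sqrt d$ per unit time, so stored gradients soon become stale. We show that this costs essentially nothing until $d$ exceeds $n$.

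Section 2 describes the algorithm, Section 3 states the results, and Section 4 applies them to optimization. The proofs are in the appendices.

### 1.2 Contributions

Our main contribution is the upper bound in Table 1. It improves on Chen et al. (2026) by a factor of nearly $\sqrt{n\wedge d}$ in the coefficient of $\kappa$. For $d\le n$ it matches the PL rate up to $n^\delta$ and logarithms. We also prove a lower bound showing that the exponents are sharp.

**Table 1.** Component gradient complexity, without logarithms. All components are smooth, and $\delta>0$ is arbitrary.

| Work | Assumption | Criterion | Complexity |
|---|---|---|---|
| Vempala and Wibisono (2019) | LSI | KL | $nd\kappa^2/\epsilon$ |
| Kinoshita and Suzuki (2022) | LSI | KL | $(n+d\sqrt n/\epsilon)\kappa^2$ |
| Lee et al. (2021) | Strong convexity | TV | $n+\kappa(\sqrt{nd}+d)$ |
| Chen et al. (2026) | LSI | TV | $n+\kappa\sqrt{nd}$ |
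| Guo et al. (2026) | LSI | TV | $n\kappa(d\kappa/\epsilon)^\delta$ |
| **Theorem 1** | LSI | KL | $n+\kappa(n+d)^{1/2+\delta}$ |
| **Theorem 2 (lower bound)** | LSI | TV | $n+\kappa\min\{n,\sqrt{n+d}\}$ |

### 1.3 Other Related Works

OpenAI (2026) showed that $d^{o(1)}$ full gradients suffice for well-conditioned log-concave sampling, and Guo et al. (2026) extended this to LSI. Zhou and Suzuki (2026) proved an $\Omega(\kappa)$ lower bound under LSI using a hidden cap. They also used energy tests on Gaussian fields for log-concave lower bounds. Appendix C combines these two devices.

Several ingredients of our upper bound have precedents:

- The dyadic recursion is the tree mechanism of Dwork et al. (2010), which Asi et al. (2021) used for variance reduction.
- Subtracting the mini-batch covariance from the injected noise appears in Vollmer et al. (2016) and Das et al. (2023).
- Our regression step relies on regularized spectral approximation, as in Cohen et al. (2017).
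- The path analysis uses the forward-backward decomposition of Lyons and Zheng (1988), in the spirit of Naor et al. (2006), and matrix multiplicative weights (Tsuda et al., 2005).
- Lemma A.1 follows an argument of Huang and Tropp (2021).

### 1.4 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a matrix $M$, $M_i$ is its $i$th column, $M_+$ its positive part, and $\operatorname{sym}M=M+M^\top$. If $M$ has $n$ columns, $\operatorname{av}M=n^{-1/2}\sum_iM_i$. The relation $A\asymp A'$ means $C^{-1}A'\preceq A\preceq CA'$. The symbol $\tilde O$ hides polylogarithmic factors.

## 2 Preliminaries

### 2.1 Problem Setting and GLD

The target is $\mathrm d\nu\propto e^{-\gamma F}\mathrm dx$ with $F=\frac1n\sum_{i=1}^nf_i$. A query evaluates one $\nabla f_i$ at one point. Let $L$ and $\alpha$ be the constants of Section 2.3, and set $\kappa=\gamma L/\alpha\ge1$. Replacing $f_i$ by $\gamma f_i(\cdot/\sqrt{\gamma L})$, we assume $\gamma=L=1$ outside Section 4. The gradient Langevin dynamics (GLD) is then
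$$\mathrm dX_t=-\nabla F(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t.$$
We collect the component gradients in the $d\times n$ matrix
$$g(x)=n^{-1/2}[\nabla f_1(x),\dots,\nabla f_n(x)],\qquad \operatorname{av}g(x)=\nabla F(x).$$

### 2.2 Algorithm

**Parameters.** Fix an integer $J\ge1$ and $\epsilon\in(0,1]$. Put $N=2nd\kappa/\epsilon$ and $b=\sqrt{n+d}$. Let $\ell$ be the least odd integer above $C_0\log N$, where $C_0=C_0(J)$ is large. Let $K$ be the least power of two above $\ell^2b^{4/J}$, and set
$$T=b\wedge2\kappa,\quad s_i=b\,\ell^{3(J^2+2-i)},\quad \lambda=Ks_0,\quad \mu_j=\ell^{2j}\lambda,\quad B=\ell^{2J+9}K\lambda .$$
The step size $\eta$ is the largest number $2^{-j}T$ below $\epsilon/(\ell\kappa d)$. The *levels* are $\tau\in\{\eta,2\eta,4\eta,\dots,T/2\}$. There are at most $\ell$ of them.

For $1\le k<T/\eta$, let $2^j$ be the largest power of two dividing $k$. Define $k^-=k-2^j$, $\tau_k=2^j\eta$ and $I_k=\{k,\dots,k+2^j-1\}$. The sets $I_k$ of a given level are disjoint, so
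$$\Gamma:=\sum_k\frac{\eta^2}{\ell\tau_k}\mathbf 1_{I_k}\mathbf 1_{I_k}^\top\preceq\eta I.$$

> **Algorithm 1 (one epoch).**
> 1. Compute $v_0=\nabla F(X_0)$ and draw $(\zeta_k)_k\sim\mathcal N(0,(\eta I-\Gamma)\otimes I_d)$.
> 2. For $k=0,\dots,T/\eta-1$:
>    - if $k\ge1$, compute an estimate $\hat\theta_k$ of $\nabla F(X_k)-\nabla F(X_{k^-})$ and set $v_k=v_{k^-}+\hat\theta_k$;
>    - set $X_{k+1}=X_k-\eta v_k+\zeta_k+\sqrt\eta\,\xi_k$, with $\xi_k\sim\mathcal N(0,I_d)$.

Each epoch starts where the previous one ends. A *phase* consists of $\lceil2\kappa/T\rceil$ epochs.

It remains to define $\hat\theta_k$. A *batch of rate $m$* is a Poisson$(m)$ number of independent uniform indices, where $m<1$ is allowed. The *batch mean* $\frac{\sqrt n}m\sum_{i\in\text{batch}}M_i$ estimates $\operatorname{av}M$ with mean square error $\|M\|_F^2/m$. Columns are evaluated only when needed. Each level $\tau$ uses three subroutines, always with fresh randomness.

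**Sketch$(x)$** returns a matrix $\varphi$ that stacks a bounded number of blocks $g(z)-g(z')$, at random points near $x$. It is defined in Appendix A.

**Split$(\varphi,\Psi,\bar\Psi,\mu,t)$** regresses $\varphi$ on $\Psi$, given an estimate $\bar\Psi$ of $\operatorname{av}\Psi$.

1. Draw a batch of rate $B\tau$. For $Y=\varphi-\Theta\Psi$, let $\hat Y$ consist of the sampled columns multiplied by $\sqrt{n/(B\tau)}$.
2. Choose $\Theta$ to minimize $\operatorname{tr}(\hat Y\hat Y^\top-5\mu I)_+$ subject to $\|\Theta\|\le\ell$. Let $\Pi$ project onto the eigenspaces of $\hat Y\hat Y^\top$ with eigenvalue above $6\mu$.
3. Return $\Psi'=\Theta\Psi+\Pi Y$, the residual $\Delta=\varphi-\Psi'=(I-\Pi)Y$, and $\bar\Psi'=\Theta\bar\Psi+(\text{a new batch mean of }\Pi Y\text{ of rate }Bt)$.

**Gauss$(\Delta)$** draws a batch $(i_j)$ of rate $B\tau$, sets $u_j=\sqrt n\,\Delta_{i_j}/(B\tau)$, and returns
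$$\sum_j\chi_ju_j+\Big(\frac{I}{\ell\tau}-\ell\sum_ju_ju_j^\top\Big)_+^{1/2}Z,\qquad Z\sim\mathcal N(0,I_d).$$
The $\chi_j$ are independent, with density $1+\mathbf 1_{\{|z|\le\ell\}}z/\ell$ relative to $\mathcal N(0,\ell)$.

For each level $\tau\ge1/b$, put $t_j=\tau\vee TK^{-j}$, so that $t_0=T$ and $t_J=\tau$. This level maintains pairs $(\Psi^j,\bar\Psi^j)$ for $0\le j\le J$. At the start of the epoch, $\Psi^0=\mathrm{Sketch}(X_0)$, and $\bar\Psi^0=\operatorname{av}\Psi^0$ is computed exactly. Whenever $k\eta$ is a multiple of $t_j$, in increasing order of $j\ge1$, the $j$th pair is replaced by the pair returned by
$$\mathrm{Split}(\mathrm{Sketch}(X_k),\Psi^{j-1},\bar\Psi^{j-1},\mu_j,t_j).$$

Finally, let $\tau=\tau_k$ and $V=g(X_k)-g(X_{k^-})$. We use the first case that applies.

1. If $|X_k-X_{k^-}|^2>\ell^2d\tau$, then $\hat\theta_k$ is a batch mean of $V$ of rate $B\tau$ plus independent $\mathcal N(0,I/(\ell\tau))$ noise.
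2. If $\tau<1/b$, then $\hat\theta_k=\mathrm{Gauss}(V)$.
3. Otherwise, call $\mathrm{Split}(V,\Psi^J,\bar\Psi^J,\mu_{J+1},\tau)$ with the pair computed at step $k^-$, and set $\hat\theta_k=\bar\Psi'+\mathrm{Gauss}(\Delta)$.

### 2.3 Assumptions

**Assumption 1.** Each $f_i$ is $C^2$ and $\|\nabla^2f_i\|\le L$.

**Assumption 2.** For every density $\rho$,
$$H_\nu(\rho):=\mathbb E_\rho\log\frac\rho\nu\le\frac1{2\alpha}\mathbb E_\rho\Big|\nabla\log\frac\rho\nu\Big|^2.$$

## 3 Main Results

### 3.1 Convergence of Algorithm 1

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\delta>0$ and $J=\lceil4/\delta\rceil$. Start from any $\rho_0$ with $H_\nu(\rho_0)\le H_0$, where $H_0\ge1$. After $\lceil\log_2(2H_0/\epsilon)\rceil$ phases, the law $\rho$ of the iterate satisfies $H_\nu(\rho)\le\epsilon$. The expected number of queries is at most*
$$C_\delta\,\big(n+\kappa(n+d)^{1/2+\delta}\big)\,\log^{C_\delta}\!\Big(\frac{2nd\kappa}\epsilon\Big)\log\frac{2H_0}\epsilon .$$

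For $\rho_0=\mathcal N(0,I_d)$, LSI allows $H_0=\frac\kappa2(|\nabla F(0)|+2\sqrt d)^2$, so no warm start is needed. The theorem also shows that the order found by Kinoshita and Suzuki (2022) is not a barrier for variance-reduced Langevin methods.

**Proof Sketch.** If the error of each $\hat\theta_k$ were exactly $\mathcal N(0,I/(\ell\tau_k))$, the noise $\zeta$ would complete these errors to white noise. The iterates would then have the law of the full-gradient Euler scheme.

Gauss$(V)$ produces such an error using about $\sqrt d+\|V\|^2$ queries per unit time. The obstacle is that $\|V\|^2$ can be as large as $d\tau$, for example when the $f_i$ contain terms $\pm|x|^2/2$. Regression removes the large singular directions of $V$ if they were already present at the last full pass. We therefore need to predict $V^\top V$, up to an error of about $b$ in operator norm, over a time $b$.

Appendix A constructs a function $\mathcal A(x)$ that dominates the local Gram matrix, has a small logarithmic derivative in a non-commutative sense, and can be sketched cheaply. Appendix B shows that $\mathcal A$ stays nearly constant along the trajectory, apart from a term whose trace is controlled by the relative entropy of the path. That term contributes only a small fraction of the current KL-divergence, so each phase halves the divergence.

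### 3.2 Optimality

Consider the instances with $\gamma=L=1$, $\alpha=1/\kappa$ and $|\nabla F(0)|^2\le d$. Let $\mathsf Q(n,d,\kappa)$ be the least worst-case expected number of queries needed for total variation error $1/10$. Here a query may return both $f_i(x)$ and $\nabla f_i(x)$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $d\ge\log_2\kappa$,*
$$\mathsf Q(n,d,\kappa)\ge c\,\frac{n+\kappa\min\{n,\sqrt{n+d}\}}{\log^C(2nd\kappa)}.$$

**Corollary 2.1.** *For $d\ge\log_2\kappa$, as $nd\kappa\to\infty$,*
$$\mathsf Q(n,d,\kappa)=\big(n+\kappa\min\{n,\sqrt{n+d}\}\big)(nd\kappa)^{o(1)}.$$

The cost per unit of $\kappa$ is thus $\sqrt n$ for $d\le n$, $\sqrt d$ for $n\le d\le n^2$, and $n$ for larger $d$.

## 4 An Application to Non-Convex Optimization

Suppose also that $\langle\nabla F(x),x\rangle\ge M|x|^2-b_0$ for some $M,b_0>0$, and take
$$\gamma\ge\frac{4d}\epsilon\log\frac{eL}M\vee\frac{8db_0}{\epsilon^2}\vee1\vee\frac2M .$$
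Kinoshita and Suzuki (2022, proof of Theorem 3) show that $H_\nu(\rho)\le\alpha\epsilon/(4L)$ then implies $\mathbb E_\rho F-\min F\le\epsilon$. Theorem 1 immediately gives the following.

**Theorem 3.** *Under these conditions and Assumptions 1 and 2, expected suboptimality $\epsilon$ is reached with $\tilde O\big(n+\frac{\gamma L}\alpha(n+d)^{1/2+\delta}\big)$ queries.*

Their bound is $\tilde O\big((n+\frac{\sqrt n\,dL}{\alpha\epsilon})\frac{\gamma^2L^2}{\alpha^2}\big)$. The power of $1/\alpha$, a quantity that can be exponential in $\gamma$, drops from three to one.

## 5 Discussion and Conclusion

We have determined the gradient complexity of finite-sum sampling under LSI up to subpolynomial factors. The result counts queries only. Algorithm 1 takes polynomially many Euler steps in $1/\epsilon$, and at high accuracy most of them make no query. Its constants grow quickly as $\delta\to0$, and we do not propose it as a practical method. A simpler sampler with the same complexity would be valuable, as would removing the exponent $\delta$.

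## A A Slowly Varying Majorant of the Gram Matrix

In Appendices A and B, $C$ denotes constants that depend only on $J$. A quantity is *negligible* if it is at most $(N\ell)^Ce^{-\ell/C}$, and *w.h.p.* means outside an event of negligible probability. We choose $C_0$ last. Thus $\ell$ exceeds every constant $C$, and negligible terms are smaller than any required power of $1/(N\ell)$.

### A.1 Preparation for the Proof

A *form* on a Euclidean space is a family $\vartheta=(\vartheta_k)$ of symmetric-matrix-valued functions, one for each coordinate. An example is $\mathrm d\mathcal A=(\partial_k\mathcal A)$. The pullback by a map $\psi$ is $(\psi^*\vartheta)_k=\sum_l\partial_k\psi_l\,\vartheta_l(\psi)$. For $M\succ0$, put $|a|_M^2=a^\top Ma$ and
$$\|\vartheta\|_M=\Big\|\sum_k(M^{-1/2}\vartheta_kM^{-1/2})^2\Big\|^{1/2}.$$
This is the least constant such that, for all vectors $a$ and $c_k$,
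$$\sum_kc_k^\top\vartheta_ka\le\|\vartheta\|_M\,|a|_M\Big(\sum_k|c_k|_M^2\Big)^{1/2}.\tag{1}$$
In particular, $M\preceq\rho M'$ implies $\|\vartheta\|_{M'}\le\rho\|\vartheta\|_M$.

We call a positive definite function $\mathcal A$ *$s$-slow* if $\|\mathrm d\mathcal A\|_{\mathcal A}\le Cs^{-1/2}$ everywhere. By (1) and Cauchy–Schwarz, slowness is preserved by sums and by averages $\mathbb E[\Sigma\mathcal A^\Sigma\Sigma^\top]$ over a random constant matrix $\Sigma$. All functions below are $C^1$, with polynomially bounded values and derivatives, so we may differentiate under expectations.

The *star* is the union of $n$ intervals $[0,\sqrt3]$ glued at $0$, with the uniform measure. Continuous functions on it satisfy $\operatorname{Var}\phi\le\mathbb E|\phi-\phi(0)|^2\le3\,\mathbb E|\phi'|^2$.

**Lemma A.1.** *Let $\mathcal A$ be a positive definite function, of size at most $e^\ell$, on a product of stars or of standard Gaussian lines. Suppose $\|\mathrm d\mathcal A\|_{\mathcal A}\le C\ell^{-3/2}$. Then $\mathcal A\preceq\rho\,\mathbb E\mathcal A$ with $\mathbb E\rho^2\le4$, and w.h.p. $\frac12\mathbb E\mathcal A\preceq\mathcal A\preceq2\,\mathbb E\mathcal A$.*

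*Proof.* Let $X=(\mathbb E\mathcal A)^{-1/2}\mathcal A(\mathbb E\mathcal A)^{-1/2}$, and let $Y=X-X'$ with $X'$ an independent copy. Since $\ell$ is odd, $\mathbb EY^\ell=0$. Apply the tensorized Poincaré inequality to the entries of $Y^\ell$, and bound the divided differences of $t^\ell$. This gives
$$\mathbb E\operatorname{tr}Y^{2\ell}\le C\ell^2\,\mathbb E\operatorname{tr}\Big[Y^{2\ell-2}\sum_k(\partial_kY)^2\Big].$$
Moreover, $\|\sum_k(\partial_kX)^2\|\le C\ell^{-3}\|X\|^2$. By the Hölder and Jensen inequalities, $\varepsilon=(\mathbb E\|X-I\|^{2\ell})^{1/2\ell}$ satisfies $\varepsilon\le C\ell^{-1/2}(1+\varepsilon)$. Hence $\varepsilon\le1/4$, and both claims follow. ∎

**Lemma A.2.** *Let $\|\vartheta\|_{\mathcal A}\le\varepsilon$ everywhere. Let $\psi$ be a random map with $\mathbb E|\partial_v\psi|^2\le c^2|v|^2$ for all $v$. Put $M=\mathbb E\mathcal A(\psi)$, and suppose $\mathcal A(\psi)\preceq\rho M$ with $\mathbb E\rho^2\le C$. Then $\|\mathbb E\psi^*\vartheta\|_M\le Cc\varepsilon$.*

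*Proof.* Put $\tilde c_l=\sum_k\partial_k\psi_l\,c_k$. By (1),
$$\sum_kc_k^\top(\psi^*\vartheta)_ka\le\varepsilon\rho\,|a|_M\Big(\sum_l|\tilde c_l|_M^2\Big)^{1/2}.$$
Applying the hypothesis to each coordinate of the vectors $M^{1/2}c_k$ gives $\mathbb E\sum_l|\tilde c_l|_M^2\le c^2\sum_k|c_k|_M^2$. Conclude by Cauchy–Schwarz. ∎

**Pools and trees.** Fix $\tau\in[1/b,b]$ and let $m=\lceil b\tau\rceil$. A *pool* is the $n\times m$ matrix $\Sigma$ with columns $w_k\sqrt{n/m}\,e_{i_k}$, where the $(i_k,w_k)$ are independent uniform points of the star. Thus $D=\Sigma\Sigma^\top$ has mean $I$. For a triple $\sigma=(z,z',y)\in\mathbb R^{3d}$, put
$$r_\sigma=|z-z'|,\qquad R_\sigma=g(z)-g(z'),\qquad \hat g=g\Sigma,\qquad\hat R_\sigma=R_\sigma\Sigma .$$

A *tree of rank $j$*, for $1\le j\le J$, uses a single pool. Its root has height $J$ and its leaves have height $0$. A node $\sigma$ of height $i\ge1$ draws $\xi\sim\mathcal N(0,I_m)$ and has the six children
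$$\sigma_{pq}=(p,\ p+\Phi\xi,\ q),\qquad p\in\{z,z',y\},\quad q\in\{z,z'\},$$
where
$$\Phi=\sqrt s\,\hat R_\sigma(\hat R_\sigma^\top\hat R_\sigma+KsI)^{-1/2},\qquad s=s_{(j-1)J+i}.$$

We have $\|\Phi\|^2\le s$ and $\|\Phi\|_F^2\le3r_\sigma^2/K$. The map $\hat R\mapsto\Phi$ is 1-Lipschitz in Frobenius norm, because it applies an odd 1-Lipschitz function to the symmetric dilation of $\hat R$.

Write $\mathbb E_\xi$ for expectation given the pool. Iterating these bounds, a node $\sigma'$ at depth $k$ below the root $\sigma$ satisfies
$$\mathbb E_\xi r_{\sigma'}^2\le(3/K)^kr_\sigma^2,\qquad \mathbb E_\xi|\partial_v\sigma'|^2\le C|v|^2,\qquad \mathbb E_\xi|\partial_{\dot w}\sigma'|^2\le C\frac{r_\sigma^2}m|\dot w|^2.\tag2$$
Here $v$ perturbs the root and $\dot w$ perturbs the weights.

The next lemma is the central step. The Gram matrix need not be slow, but it becomes slow once we add a corrector built from its descendants.

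**Lemma A.3.** *For each rank $j$ and pool $\Sigma$, there is an $s_{jJ}$-slow function $\mathcal A^\Sigma(\sigma)\succeq\lambda I_m$ of the root such that*
$$\mathcal A^\Sigma\asymp\lambda I+\sum_{\text{nodes}}\mathbb E_\xi\hat R_{\sigma'}^\top\hat R_{\sigma'}+\sum_{\text{leaves}}\mathbb E_\xi r_{\sigma'}^2\,I.\tag3$$
*It is a fixed linear combination of $\lambda I$, the leaf terms, and terms $\mathbb E_\xi\operatorname{sym}(\hat R_{\sigma'}^\top\hat R_{\sigma''})$.*

*Proof.* Drop the subscript $\sigma$, and put $\omega_p=\operatorname{sym}(\hat R^\top\mathrm d\hat g(p))$. Then $\mathrm d(\hat R^\top\hat R)=\omega_z-\omega_{z'}$. By induction on the height $i$, we construct $\mathcal A_i$ and $U_i$ such that, with $s=s_{(j-1)J+i}$,
$$\mathcal A_i\succeq\tfrac12\hat R^\top\hat R+\lambda I,\qquad\pm U_i\preceq\mathcal A_i,\qquad\|\mathrm d\mathcal A_i\|_{\mathcal A_i}+\|\omega_y-\mathrm dU_i\|_{\mathcal A_i}\le Cs^{-1/2}.\tag4$$
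For $i=0$, take $\mathcal A_0=(\lambda+3r^2)I$ and $U_0=0$. Both norms are at most $Cr/(\lambda+r^2)\le C\lambda^{-1/2}$, because $\sum_k\|\hat R^\top\partial_k\hat g\|_F^2\le3\|\hat R\|_F^2\le9r^2$.

For $i\ge1$, put $\hat R_p=\hat g(p)-\hat g(p+\Phi\xi)$, $\mathcal M_p=\sum_q\mathbb E_\xi\mathcal A_{i-1}(\sigma_{pq})$ and $\mathcal M=\sum_p\mathcal M_p$. Define
$$U^p=\operatorname{sym}(\hat R^\top\mathbb E_\xi\hat R_p)-\mathbb E_\xi\big[U_{i-1}(\sigma_{pz})-U_{i-1}(\sigma_{pz'})\big],$$
$$U_i=U^y,\qquad\mathcal A_i=\hat R^\top\hat R-U^z+U^{z'}+10\,\mathcal M .$$
Since $\mathbb E_\xi\hat R_p^\top\hat R_p\preceq\mathcal M_p$, we have $\pm U^p\preceq\frac14\hat R^\top\hat R+5\mathcal M_p$. Therefore
$$\tfrac12\hat R^\top\hat R+5\mathcal M\preceq\mathcal A_i\preceq\tfrac32\hat R^\top\hat R+15\mathcal M .$$
This gives the first two parts of (4). By iteration it also gives (3) for $\mathcal A^\Sigma=\mathcal A_J$.

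Let $\tilde g=\mathbb E_\xi\hat g(p+\Phi\xi)$ and $\vartheta=\omega_y-\mathrm dU_{i-1}$. Observe that $\operatorname{sym}(\hat R_p^\top\mathrm d\hat R)=\sigma_{pz}^*\omega_y-\sigma_{pz'}^*\omega_y$. The product rule then yields
$$\omega_p-\mathrm dU^p=\operatorname{sym}(\hat R^\top\mathrm d\tilde g)-\mathbb E_\xi\sigma_{pz}^*\vartheta+\mathbb E_\xi\sigma_{pz'}^*\vartheta ,\tag5$$
$$\mathrm d\mathcal A_i=(\omega_z-\mathrm dU^z)-(\omega_{z'}-\mathrm dU^{z'})+10\,\mathrm d\mathcal M .$$
The function $\mathcal A_{i-1}$ is $\ell^3s$-slow and $\|\Phi\|^2\le s$, so Lemma A.1 applies to $\xi\mapsto\mathcal A_{i-1}(\sigma_{pq})$. Lemma A.2 then bounds the $\mathcal A_i$-norms of $\mathrm d\mathcal M$ and of the last two terms of (5) by $Cs^{-1/2}$. It remains to bound the two halves of $\operatorname{sym}(\hat R^\top\mathrm d\tilde g)$ in the sense of (1).

Each column of $\tilde g$ is $C/\sqrt m$-Lipschitz, so $\sum_k|\partial_k\tilde g^\top v|^2\le C|v|^2$ for every $v$. Hence
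$$\sum_kc_k^\top\partial_k\tilde g^\top\hat Ra\le C|\hat Ra|\Big(\sum_k|c_k|^2\Big)^{1/2}\le C\lambda^{-1/2}|a|_{\mathcal A_i}\Big(\sum_k|c_k|_{\mathcal A_i}^2\Big)^{1/2}.$$

For the other half, write $\hat R^\top=\Lambda\Phi^\top$ with $\Lambda=(\hat R^\top\hat R/s+KI)^{1/2}$. Then $\Lambda^2\preceq2\mathcal A_i/s$, so it suffices to prove
$$\sum_k|\Phi^\top\partial_k\tilde g\,a|^2\le C|a|^2_{\mathcal A_i}.\tag6$$
The vector field $\hat ga$ is a gradient, so its Jacobian $H$ at $p+\Phi\xi$ is symmetric. Let $h(\xi)=-\hat R_pa$, so that $\partial_{\xi_l}h=H\Phi_l$. By symmetry and Gaussian integration by parts, the $l$th entry of $\Phi^\top\partial_k\tilde g\,a$ is
$$\mathbb E_\xi\langle\partial_{\xi_l}h,\ \partial_kp+\partial_k\Phi\,\xi\rangle=\langle\mathbb E_\xi[\xi_lh],\partial_kp\rangle+\sum_{l'}\langle\mathbb E_\xi[(\xi_l\xi_{l'}-\delta_{ll'})h],\partial_k\Phi_{l'}\rangle .$$
The map $\sigma\mapsto(p,\Phi)$ is $C$-Lipschitz. The left side of (6) is therefore at most
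$$C\sum_l|\mathbb E_\xi[\xi_lh]|^2+C\sum_{l,l'}|\mathbb E_\xi[(\xi_l\xi_{l'}-\delta_{ll'})h]|^2\le C\,\mathbb E_\xi|h|^2\le C|a|^2_{\mathcal M_p},$$
by Bessel's inequality. ∎

The tree depends on the pool. The next lemma shows that the pool still represents all $n$ columns.

**Lemma A.4.** *For each node $\sigma'$ of a tree with root $\sigma$, and each $a\in\mathbb R^n$,*
$$\mathbb E|R_{\sigma'}(D-I)a|^2\le Cr_\sigma^2|a|^2/m.$$

*Proof.* Write $(D-I)a=\frac1m\sum_ka^k$, where the vectors $a^k=(m\Sigma_k\Sigma_k^\top-I)a$ are independent and centered. If all columns of $M$ have norm at most $c/\sqrt n$, then $|Ma^k|\le c\,(3\sqrt n|a_{i_k}|+|a|)$. The last factor has second moment at most $20|a|^2$.

Let $R^k$ be $R_{\sigma'}$ recomputed with $w_k=0$ and the same Gaussians. Define $R^{kl}$ likewise, with $w_k=w_l=0$. By (2), zeroing one weight moves $\sigma'$ by at most $Cr_\sigma/\sqrt m$ in $L^2(\xi)$. Replacing each $R_{\sigma'}a^k$ by $R^ka^k$ therefore costs at most $Cr_\sigma|a|/\sqrt m$ in $L^2$.

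Now $\mathbb E|R^ka^k|^2\le Cr_\sigma^2|a|^2$. For $k\ne l$, centering gives
$$\mathbb E\langle R^ka^k,R^la^l\rangle=\mathbb E\langle(R^k-R^{kl})a^k,(R^l-R^{kl})a^l\rangle\le Cr_\sigma^2|a|^2/m .$$
Sum over $k$ and $l$, and divide by $m^2$. ∎

### A.2 Main Proof

**Definition of Sketch$(x)$.** Grow a tree of rank $J$ from $\sigma_0=(x,x+\sqrt\tau Z,x)$, where $Z\sim\mathcal N(0,I_d)$. From every non-root node of every tree of rank $j\ge2$, grow an independent tree of rank $j-1$. Stack the matrices $R_\sigma$ of all nodes into $\varphi$. If some node has $r_\sigma^2>\ell d\tau$, set $\varphi=0$ instead.

There are at most $C$ nodes. Generating them costs $Cb\tau$ queries, and each column of $\varphi$ costs $C$ queries. We always have $n|\varphi_i|^2\le\ell^2d\tau$.

**Theorem A.1.** *For each $\tau\in[1/b,b]$, there is a $C^1$ function $\mathcal A:\mathbb R^d\to\mathbb R^{n\times n}$ with the following properties.*

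*(a) $\lambda I\preceq\mathcal A(x)\preceq C(\lambda+d\tau)I$ and $\mathbb ER_{\sigma_0}^\top R_{\sigma_0}\preceq C\mathcal A(x)$.*

*(b) $\mathcal A$ is $\ell^6b$-slow.*

*(c) For each $x$, w.h.p. the sketch satisfies $\varphi^\top\varphi+\lambda I\asymp\mathcal A(x)$.*

*(d) For all $x$ and $v$, there is $Q\succeq0$ with $\operatorname{tr}Q\le C\ell|v|^2$ such that, for all $\theta>0$,*
$$\pm\partial_v\mathcal A\preceq\theta\mathcal A+\theta^{-1}\Big(Q+\frac{C\ell|v|^2}{b\tau}I\Big).$$

*Proof.* Let $\mathcal B_0(\sigma)=(\lambda+r_\sigma^2)I_n$. Using a tree of rank $j$ rooted at $\sigma$, define
$$\mathcal B_j(\sigma)=\mathbb E[\Sigma\mathcal A^\Sigma(\sigma)\Sigma^\top]+\sum_{\sigma'\text{ non-root}}\mathbb E\,\mathcal B_{j-1}(\sigma'),\qquad\mathcal A(x)=\mathbb E\,\mathcal B_J(\sigma_0).$$

*(a)* By (2) and (3), $\lambda I\preceq\mathcal B_j(\sigma)\preceq C(\lambda+r_\sigma^2)I$. By (3) and Jensen's inequality, $R_\sigma^\top R_\sigma\preceq C\mathcal B_j(\sigma)$. Take expectations at $\sigma_0$.

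*(b)* The function $\mathcal B_0$ is $s_0$-slow. Suppose $\mathcal B_{j-1}$ is $s_{(j-1)J}$-slow. This scale is at least $\ell^3$ times every scale used in a tree of rank $j$.

Fix the pool and integrate out the Gaussians from $\sigma'$ up to the root, applying Lemmas A.1 and A.2 at each generation. This shows that $M=\mathbb E_\xi\mathcal B_{j-1}(\sigma')$ is $s_{(j-1)J}$-slow in $\sigma$. It also shows that
$$\mathcal B_{j-1}(\sigma')\preceq\rho M\ \text{ with }\mathbb E_\xi\rho^2\le C,\qquad\mathcal B_{j-1}(\sigma')\asymp M\ \text{ w.h.p.}\tag7$$
Averaging over the pool and using Lemma A.3, $\mathcal B_j$ is $s_{jJ}$-slow. Finally, $s_{J^2}=\ell^6b$.

*(c)* Suppose $r_\sigma^2\le\ell d\tau$, so that $r_\sigma^2/m\le\ell b$. Apply Lemma A.2 with the weights $w$ as variables. By (2) and (7), $\|\mathrm d_wM\|_M\le C\ell^{-5/2}$. The function $M$ is continuous on the product of stars, since $i_k$ has no effect when $w_k=0$. Lemma A.1 and (7) give $\mathcal B_{j-1}(\sigma')\asymp\mathbb E\,\mathcal B_{j-1}(\sigma')$ w.h.p.

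Since $K^J\ge b^4$, the leaf terms in (3) are at most $C\lambda$. By Lemma A.4,
$$\mathbb E[\Sigma\mathcal A^\Sigma\Sigma^\top]\asymp\lambda I+\sum_{\text{nodes}}\mathbb ER_{\sigma'}^\top R_{\sigma'}.$$
The non-root terms are dominated by $C\,\mathbb E\,\mathcal B_{j-1}(\sigma')$. Hence, w.h.p.,
$$\mathcal B_j(\sigma)\asymp R_\sigma^\top R_\sigma+\sum_{\sigma'\text{ non-root}}\mathcal B_{j-1}(\sigma').\tag8$$

By Gaussian tail bounds, w.h.p. $r_{\sigma_0}^2\le\ell d\tau$, and each generation multiplies $r^2$ by at most $3\ell/K\le b^{-4/J}$. So (8) applies throughout the recursion. The arguments of $\mathcal B_0$ lie at least $J$ generations deep and have $r^2\le\lambda$. Thus $\mathcal B_J(\sigma_0)\asymp\varphi^\top\varphi+\lambda I$. Lemma A.1 in the variable $Z$ gives $\mathcal B_J(\sigma_0)\asymp\mathcal A(x)$ w.h.p.

*(d)* Unrolling the definitions, $\mathcal A$ is a constant plus a fixed linear combination of two kinds of terms.

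The first kind is $\mathbb E[r_\sigma^2D]$ or $\mathbb E[r_\sigma^2]I$, with $\sigma$ at least $J$ generations deep. Condition on all pools and use (2). The derivative of such a term has norm at most
$$C|v|\sqrt{d\tau/K^J}\le|v|\sqrt{\lambda/m}\le\theta\lambda+\frac{|v|^2}{\theta m}.$$

The second kind is $\mathbb E\operatorname{sym}(DR_\sigma^\top R_{\sigma'}D)$, where $\sigma$ and $\sigma'$ belong to a tree with pool matrix $D$. By (3), $\mathbb E[DR_\sigma^\top R_\sigma D]\preceq C\mathcal A$, and likewise for $\sigma'$. By Young's inequality, it suffices to show that $G=\mathbb E[D\dot R^\top\dot RD]$, with $\dot R=\partial_vR_\sigma$, satisfies
$$\operatorname{tr}\big(G-C\ell|v|^2I/m\big)_+\le C\ell|v|^2.\tag9$$

Let $P$ be a deterministic orthogonal projector of rank $k$. Put $p_l=P\Sigma_l$ and $\varpi_l=1+|p_l|^2$, so that $\mathbb E\varpi_l=1+k/m$. Then
$$\|\dot RDP\|_F^2\le\Big(\sum_l\varpi_l|\dot R\Sigma_l|^2\Big)\Big\|\sum_l\frac{p_lp_l^\top}{\varpi_l}\Big\|.$$
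Given all pools, $|\dot R\Sigma_l|^2$ has expectation at most $C|v|^2/m$. The last sum has independent terms of norm at most $1$, and its mean is at most $I$. By the matrix Chernoff bound (Tropp, 2012), its expected norm is at most $C\ell$, even conditionally on one term.

Therefore $\operatorname{tr}(PG)\le C\ell|v|^2(1+k/m)$. Taking $P$ to be the spectral projector of $G$ above $C\ell|v|^2/m$ proves (9). ∎

## B Proof of Theorem 1

### B.1 Preparation for the Proof

**Lemma B.1.** *Let $M_t=\int_0^t\sum_k\vartheta_k\,\mathrm dW^k$ be a symmetric matrix martingale of size at most $n+d$. Let $S_t\succ0$ be adapted, non-decreasing and piecewise constant, with $\|\vartheta(t)\|_{S_t}\le\varepsilon$. Then w.h.p. $\pm M_t\preceq C\varepsilon\sqrt{\ell t'}\,S_t$ for all $t\le t'$.*

*Proof.* The second derivative of $\operatorname{tr}\cosh$ at $A$ in direction $G$ is at most $\operatorname{tr}(G^2\cosh A)$. By Itô's formula,
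$$e^{-\theta^2\varepsilon^2t/2}\operatorname{tr}\cosh(\theta S_t^{-1/2}M_tS_t^{-1/2})$$
is a supermartingale between jumps of $S$. A jump multiplies the normalized matrix by a contraction and its transpose, so it increases no singular value. Apply the maximal inequality with $\theta=\sqrt{\ell/t'}/\varepsilon$. ∎

Let $\mathbb P$ be the law of stationary GLD on a finite interval, and let $\mathbb Q$ be any path law with $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$. By Girsanov's theorem under finite entropy (Léonard, 2012), under $\mathbb Q$ we have
$$\mathrm d\Xi_t:=\mathrm dX_t+\nabla F(X_t)\,\mathrm dt=\sqrt2\,\mathrm dW_t+\beta_t\,\mathrm dt,\qquad\mathbb E\int|\beta_t|^2\mathrm dt\le4\,\mathrm{KL}(\mathbb Q\|\mathbb P).$$
Here $W$ is a Brownian motion and $\beta$ is adapted to the path. Since $\mathbb P$ is reversible, the reversed path has the same representation, with $\hat\Xi,\hat W,\hat\beta$. We index these by the original time and write $\mathcal I(I)=\int_I(|\beta|^2+|\hat\beta|^2)$.

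For $\phi\in C^1$ with bounded gradient, the Lyons–Zheng identity states that
$$\phi(X_{s'})-\phi(X_s)=\frac12\int_s^{s'}\nabla\phi\cdot\mathrm d\Xi-\frac12\int_s^{s'}\nabla\phi\cdot\mathrm d\hat\Xi .\tag{10}$$
The second integral is the Itô integral along the reversed path. For smooth $\phi$, (10) follows by subtracting the two Itô formulas, and the general case follows by mollification.

In particular, over an interval $I$ of length $t$, the displacement $\delta X$ satisfies
$$|\delta X|\le|G|+|\hat G|+\sqrt{t\,\mathcal I(I)},\qquad G,\hat G\sim\mathcal N(0,\tfrac t2I_d).\tag{11}$$

**Lemma B.2.** *Let $I=[s_-,s_+]$ have length $t$, where $1/b\le\tau\le t\le b$. Write $\mathcal A_s=\mathcal A(X_s)$ and $\mathcal I=\mathcal I(I)$. Under $\mathbb Q$, w.h.p. either $t\mathcal I\ge d\tau$, or there is $E\succeq0$ such that*
$$\operatorname{tr}E\le C\ell^5t\mathcal I+\text{negligible},\qquad\mathcal A_s\preceq2\mathcal A_{s_-}+E\quad(s\in I).$$
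*If $t=\tau$, then in the second case $V=g(X_{s_+})-g(X_{s_-})$ also satisfies $V^\top V\preceq C\ell\mathcal A_{s_-}+E$.*

*Proof.* We first build an adapted upper bound for $\mathcal A_s$. Start with $E'=e^{-\ell}I$. Whenever a unit vector $v$ satisfies $v^\top\mathcal A_sv\ge v^\top(2\mathcal A_{s_-}+E')v$, add $vv^\top$ to $\log E'$.

Let $E^*\succeq0$ be any matrix, adapted or not, such that $\mathcal A_s\preceq2\mathcal A_{s_-}+E^*$ on $I$. By the Golden–Thompson inequality, an update increases $\operatorname{tr}E'$ by at most $(e-1)v^\top E'v\le2v^\top E^*v$. Since $\sum vv^\top=\log(e^\ell E')$, at all times
$$\operatorname{tr}E'\le ne^{-\ell}+2\operatorname{tr}E^*\cdot\log(e^\ell\operatorname{tr}E').$$
Taking $E^*=C(\lambda+d\tau)I$ shows that $\operatorname{tr}E'\le(N\ell)^C$. So there are finitely many updates, and every admissible $E^*$ satisfies
$$\operatorname{tr}E'\le ne^{-\ell}+4\ell\operatorname{tr}E^*.\tag{12}$$
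Construct $\hat E'$ in the same way along the reversed path, starting from $\mathcal A_{s_+}$. Let $S=2\mathcal A_{s_-}+2\mathcal A_{s_+}+E'+\hat E'$, using the final values.

Apply (10) to $\mathcal A$. Use Lemma B.1 in each time direction, with the adapted bounds just constructed. By Theorem A.1(b), the martingale terms lie between $\pm C\ell^{-2}S$ w.h.p.

For the drift terms, use Theorem A.1(d) with $\theta=1/(\ell^2t)$. They are bounded on both sides by
$$\ell^{-2}S+\frac{C\ell^3t\mathcal I}{b\tau}I+E_0,\qquad\operatorname{tr}E_0\le C\ell^3t\mathcal I .$$
If $t\mathcal I<d\tau$, the scalar term is at most $C\ell^3b\le\ell^{-2}\lambda$. Thus
$$\mathcal A_s-\mathcal A_{s'}\preceq C\ell^{-2}S+E_0\qquad(s,s'\in I).$$

Apply this with $s$ and $s'$ at the two endpoints, to eliminate either endpoint from $S$. We obtain $\mathcal A_s\preceq2\mathcal A_{s_\pm}+E^*$ on $I$, where $E^*=C\ell^{-2}(E'+\hat E')+2E_0$. Substituting into (12) and its reversed version gives
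$$\operatorname{tr}(E'+\hat E')\le C\ell\operatorname{tr}E_0+4ne^{-\ell}.$$
This proves the first claim.

Now let $t=\tau$ and $g_\tau(x)=\mathbb Eg(x+\sqrt\tau Z)$. Theorem A.1(a), with the Jensen and Bessel inequalities, gives
$$(g-g_\tau)^\top(g-g_\tau)\preceq C\mathcal A,\qquad\sum_k\partial_kg_\tau^\top\partial_kg_\tau\preceq C\mathcal A/\tau .$$
Smoothness gives $\sum_k\partial_kg_\tau\partial_kg_\tau^\top\preceq I$. Since $\lambda\ge\tau$, the symmetric dilation of $\mathrm dg_\tau$ has norm at most $C\tau^{-1/2}$ relative to $\operatorname{diag}(\mathcal A,I_d)$.

Apply (10) to $g_\tau$. By Lemma B.1, each martingale term $M$ satisfies $M^\top M\preceq C\ell S$ w.h.p. The drift terms have squared Frobenius norm at most $\tau\mathcal I$. Hence $V^\top V$ is at most $C\ell S$ plus a positive matrix of trace $C\tau\mathcal I$. Bounding $\mathcal A_{s_+}$ by the first claim completes the proof. ∎

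We now analyze the subroutines. Since $|\Psi'_i|\le|\varphi_i|+\ell|\Psi_i|$, every matrix $M$ handled by Split or Gauss has $n|M_i|^2\le C\ell^{2J+4}d\tau$. Each sampled column of $\hat M$ therefore has squared norm at most $\ell^{-2}b$.

Apply the matrix Bernstein inequality (Tropp, 2012) after normalizing by $MM^\top+bI$. It extends to Poisson sums by passing to a limit. We get that, w.h.p.,
$$\hat M\hat M^\top\preceq2MM^\top+bI,\qquad MM^\top\preceq2\hat M\hat M^\top+bI.\tag{13}$$

The *defect* of a call to Split is the least trace of a matrix $E\succeq0$ with $\varphi^\top\varphi\preceq\ell^2\Psi^\top\Psi+\mu I+E$. It never exceeds $\|\varphi\|_F^2\le\ell^2d\tau$.

**Lemma B.3.** *W.h.p., $\|\Delta\|^2\le13\mu$ and $\|\Pi Y\|_F^2\le52\cdot\mathrm{defect}$.*

*Proof.* Apply (13) to the stack of $\Psi$ and $\varphi$. Simultaneously for all $\|\Theta\|\le\ell$,
$$\hat Y\hat Y^\top\preceq2YY^\top+\mu I,\qquad YY^\top\preceq2\hat Y\hat Y^\top+\mu I .$$
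The second inequality gives the bound on $\Delta$.

For the optimal $E$, the matrix $\varphi$ equals a contraction times the stack of $\ell\Psi$, $\sqrt\mu I$ and $E^{1/2}$. So for some admissible $\Theta$ we have $Y=Y'+Y''$, with $\|Y'\|^2\le\mu$ and $\|Y''\|_F^2\le\operatorname{tr}E$. For this $\Theta$, $\hat Y\hat Y^\top\preceq5\mu I+4Y''Y''^\top$. The minimum in Split is thus at most $4\operatorname{tr}E$.

Summing over the eigenvalues $\varsigma>6\mu$ at the minimizer,
$$\|\Pi Y\|_F^2\le\sum(2\varsigma+\mu)\le13\sum(\varsigma-5\mu)\le52\operatorname{tr}E.\qquad∎$$

**Lemma B.4.** *If $\|\Delta\|^2\le13\mu_{J+1}$, then the law of $\mathrm{Gauss}(\Delta)$ is within negligible 2-Wasserstein distance of $\mathcal N(\operatorname{av}\Delta,I/(\ell\tau))$.*

*Proof.* Let the batch arrive as a Poisson process on $[0,1]$. With sums over the arrivals up to time $t$, put
$$a_t=(1-t)\operatorname{av}\Delta+\sum\chi_ju_j,\qquad S_t=\frac I{\ell\tau}-\ell\sum u_ju_j^\top .$$
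Stop the process when $S_t\not\succeq I/(2\ell\tau)$. By (13) and the choice of $B$, this has negligible probability. Single jumps are small enough that the stopped $S_t$ remains positive definite.

For a measurable $|\phi|\le1$, let $G(a,S)=\mathbb E\phi(a+S^{1/2}Z)$. If $z\sim\mathcal N(0,\ell)$, Gaussian integration by parts gives
$$\mathbb E\big[(1+z/\ell)\,G(a+zu,\ S-\ell uu^\top)\big]=G(a,S)+\langle u,\nabla_aG(a,S)\rangle .$$
The truncation in the density of $\chi$ changes this by a negligible amount.

Summing over the jump rates, the jumps contribute $\langle\operatorname{av}\Delta,\nabla_aG\rangle$ to the generator. This cancels the drift of $a_t$. Dynkin's formula therefore gives a negligible total variation error. Both laws have fourth moments at most $(N\ell)^C$, so a maximal coupling proves the claim. ∎

### B.2 Main Proof

Consider one phase, of length $T_*\in[2\kappa,4\kappa]$. Let its initial and final laws be $\rho$ and $\rho'$, with $H_\nu(\rho)<\infty$.

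**Step 1: comparison with GLD.** On an enlarged probability space, write
$$\hat\theta_k=\nabla F(X_k)-\nabla F(X_{k^-})+(\ell\tau_k)^{-1/2}Z_k+e_k .$$
In case 1 of the estimator, $Z_k$ is the normalized added noise. In cases 2 and 3, it comes from an optimal coupling for the call to Gauss, conditionally on the past. In every case, $Z_k$ is standard Gaussian and independent of the past.

By the definition of $\Gamma$, the vectors
$$\zeta_k-\eta\sum_{k':\,k\in I_{k'}}(\ell\tau_{k'})^{-1/2}Z_{k'}$$
are independent $\mathcal N(0,\eta I)$. Extend them by independent bridges to a Brownian motion $W'$. Let $W''$ be a Brownian motion with increments $\sqrt\eta\,\xi_k$. The iterates are interpolated by
$$\mathrm dX_t=-\nabla F(X_t)\,\mathrm dt+\mathrm dW_t'+(\mathrm dW_t''+u_t\,\mathrm dt),$$
where, during step $k$,
$$u_t=\nabla F(X_t)-\nabla F(X_k)-\bar e_k,\qquad \bar e_k=\sum_{k':\,k\in I_{k'}}e_{k'}.$$
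The law $\rho$ has a finite second moment because $\nu$ is sub-Gaussian. By induction over the steps, $\mathbb E\int|u_t|^2\mathrm dt<\infty$.

Reveal $\zeta$ at the start of each epoch. At each step, reveal $Z_k$, then the bridge of $W'$, then the increments of $W''+\int u$. Conditionally on the entire past, all but the last have their nominal Gaussian laws. By Girsanov's theorem, the last has divergence at most $\frac12\mathbb E\int_{\text{step}}|u|^2$ from Wiener measure. If it too had its nominal law, $X$ would be GLD.

Let $\mathbb Q$ be the law of the interpolated path, and $\mathbb P_\rho$ the law of GLD started from $\rho$. The chain rule, convexity and data processing give
$$\mathcal E:=\mathrm{KL}(\mathbb Q\|\mathbb P_\rho)\le\tfrac12\,\mathbb E\int|u_t|^2\mathrm dt<\infty .\tag{14}$$
In particular, $\mathrm{KL}(\mathbb Q\|\mathbb P)=H_\nu(\rho)+\mathcal E$ is finite, and
$$\bar{\mathcal I}:=\mathbb E\,\mathcal I([0,T_*])\le8\,(H_\nu(\rho)+\mathcal E).\tag{15}$$

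**Step 2: the estimation errors.** Fix a level $\tau\ge1/b$. We regard the Split in case 3 as stage $J+1$, with $t_{J+1}=\tau$.

A Split of stage $j$ occurs in an interval $I$ of length $t_{j-1}$, at whose left end $\Psi=\Psi^{j-1}$ was built from a sketch $\varphi_0$. By Lemma B.3, w.h.p. $\|\varphi_0-\Psi\|^2\le13\mu_{j-1}$.

If $t_{j-1}\mathcal I(I)\ge d\tau$, the defect is trivially at most $\ell^2t_{j-1}\mathcal I(I)$. Otherwise, Theorem A.1(c) and Lemma B.2 give, w.h.p.,
$$\varphi^\top\varphi\preceq C\ell(\varphi_0^\top\varphi_0+\lambda I)+CE\preceq\ell^2\Psi^\top\Psi+\mu_jI+CE .$$
Combining the two cases,
$$\mathbb E[\mathrm{defect}]\le C\ell^5T\,\mathbb E\,\mathcal I(I)+\text{negligible}.$$

The error $\bar\Psi'-\operatorname{av}\Psi'$ is the sum of $\Theta(\bar\Psi-\operatorname{av}\Psi)$ and a new batch error. By Lemma B.3, the batch error has second moment at most $52\,\mathbb E[\mathrm{defect}]/(Bt_j)$, up to a negligible term. It enters at most $t_j/\tau$ of the $e_k$, each time multiplied by a matrix of norm at most $\ell^J$. Each interval $I$ contains at most $K$ Splits of stage $j$.

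The coupling errors of Gauss are negligible in mean square by Lemmas B.3 and B.4. This includes case 2, where $\|V\|^2\le\ell^2b$.

In case 1, the mean square error is at most $|X_k-X_{k^-}|^2/(B\tau)$. By (11), for the corresponding interval $I$,
$$\mathbb E\big[|X_k-X_{k^-}|^2;\ \text{case 1}\big]\le C\tau\,\mathbb E\,\mathcal I(I)+\text{negligible}.$$

Altogether, for every level and up to negligible terms,
$$\sum_{k:\tau_k=\tau}\tau\,\mathbb E|e_k|^2\le\frac{C\ell^{2J+5}KT}B\,\bar{\mathcal I}\le C\ell^{-4}\,\bar{\mathcal I}.$$
Each $\bar e_k$ has at most $\ell$ terms, and there are at most $\ell$ levels. So $\sum_k\eta\,\mathbb E|\bar e_k|^2\le C\ell^{-2}\bar{\mathcal I}+\text{negligible}$.

By (11), the remaining part of $u$ contributes at most $C\eta dT_*+C\eta^2\bar{\mathcal I}$. Equations (14) and (15) now give
$$\mathcal E\le C\ell^{-1}\big(\epsilon+H_\nu(\rho)+\mathcal E\big),\qquad\text{hence}\qquad\mathcal E\le\tfrac18\big(H_\nu(\rho)+\epsilon\big).$$

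**Step 3: contraction.** Let $P_t$ be the semigroup of GLD. LSI implies the hypercontractive bound $\|P_{T_*}\phi\|_{L^8(\nu)}\le\|\phi\|_{L^2(\nu)}$, since $1+e^{2T_*/\kappa}\ge8$ (Bakry et al., 2014). For bounded $\psi$, two applications of the Donsker–Varadhan formula give
$$\tfrac12\mathbb E_{\rho'}\psi\le\mathcal E+\mathbb E_\rho\log P_{T_*}e^{\psi/2}\le\mathcal E+\tfrac18H_\nu(\rho)+\tfrac12\log\mathbb E_\nu e^\psi .$$
Taking the supremum over $\psi$,
$$H_\nu(\rho')\le2\mathcal E+\tfrac14H_\nu(\rho)\le\tfrac12H_\nu(\rho)+\tfrac\epsilon4 .$$
Iterating over the phases proves the accuracy claim.

**Step 4: cost.** Any column used by the algorithm costs at most $C$ queries. In one epoch, each level therefore uses at most $C(n+BT)$ queries in expectation. A phase has at most $1+2\kappa/b$ epochs, and $n/b\le b\le B$. Its expected cost is at most
$$C\ell(n+\kappa B)\le\ell^C\big(n+\kappa b^{1+8/J}\big).$$
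Since $b^{8/J}\le(n+d)^\delta$, the theorem follows. ∎

## C Proof of Theorem 2 and Corollary 2.1

### C.1 Preparation for the Proof

In this appendix, constants are absolute and $\ell=\lceil C_0\log(2nd\kappa)\rceil$. The term w.h.p. means with probability tending to one as $C_0$ grows. We use three reductions.

1. By Markov's inequality, it suffices to treat algorithms that make at most $q$ queries and have error at most $1/9$.
2. An instance with $n'\le n$ components gives one with $n$ components: repeat each component $\lfloor n/n'\rfloor$ times, multiply by a factor of at most $2$, and pad with zeros.
3. Rescaling turns an instance with smoothness $L'\ge1$ and LSI constant $1/\kappa'$ into one with $L=1$ and $\kappa=L'\kappa'$.

We also use the Bakry–Émery and Holley–Stroock criteria (Bakry et al., 2014). Adding a function of oscillation $\log A$ to a $\frac12$-strongly convex potential leaves an LSI constant of at least $1/(2A)$.

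Fix a smooth $\varsigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### C.2 Main Proof

Up to powers of $\ell$, we prove the lower bounds $n$, $\kappa\sqrt n$ and $\kappa(n\wedge\sqrt d)$. Together they imply Theorem 2.

**The bound $n$.** Let $f_i=|x|^2/2$, and add $\pm nx_1$ to one uniformly random component. The two targets $\mathcal N(\mp e_1,I)$ are at total variation distance above $1/2$. The sign is seen with probability at most $q/n$, so $q\ge cn$.

**The bound $\kappa\sqrt n$.** Let $M=2^k$ be the largest power of two below $\kappa/(\ell^C\sqrt n)$. We may assume that $M$ exceeds a large constant, since otherwise the first bound suffices. Note that $k\le d$.

For $j\in\{\pm1\}^k$, put $\psi_j(x)=\prod_{l\le k}\varsigma(100k\,j_lx_l)$. This function is supported in the orthant $j$, and it equals $1$ on a set of Gaussian mass at least $0.99/M$. Choose $j^*$ uniformly.

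If $n<\ell^5$, use the single component $|x|^2/2-\log(100M)\psi_{j^*}$. The target puts mass at least $0.98$ on orthant $j^*$. The algorithm reaches this orthant with probability at most $(q+1)/M$, so $q\ge cM$.

If $n\ge\ell^5$, take
$$f_i=\frac{|x|^2}2-\frac{\sqrt n}\ell\sum_j\varepsilon_{ij}\psi_j .$$
The signs $\varepsilon_{ij}$ are independent, with mean $p=\ell\log(100M)/\sqrt n$ for $j=j^*$ and mean $0$ otherwise. By Hoeffding's inequality, w.h.p. the coefficient of each $\psi_j$ in $F$ is within $1/10$ of its mean. Orthant $j^*$ then has mass at least $0.98$, the LSI constant is at least $c/M$, and the smoothness is at most $\ell^C\sqrt n$.

A query reveals at most one sign. Compare the run with one in which all signs are unbiased. By the chain rule, the KL-divergence between the transcripts, averaged over $j^*$, is at most $Cp^2q/M$. The output lies in orthant $j^*$ with probability at least $0.8$ in the true run, and at most $1/M$ in the unbiased run. Pinsker's inequality gives $q\ge cM/p^2\ge\kappa\sqrt n/\ell^C$.

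**The bound $\kappa(n\wedge\sqrt d)$.** If $\sqrt d<\ell^9$, the previous bound suffices. Otherwise, the second reduction lets us assume $n\le\sqrt d/\ell^9$. Let $M=\kappa/\ell^C$, which again we may assume is large. We show that $q\ge cnM$, so suppose $q\le nM$.

*The fields.* Put $\varrho=\sqrt d/\ell^2$. Let $\phi$ be smooth, supported in $[-\frac12,\frac12]$, with $\int\phi^2=1$. Define independent unit-variance Gaussian fields
$$h_i(x)=\int\prod_{l\le\ell}\phi\big(\langle G_l,x\rangle/\varrho-y_l\big)\,\mathcal W_i(\mathrm dG,\mathrm dy).$$
Here $\mathcal W_i$ is white noise. Its control measure makes the $G_l$ independent and uniform on the sphere of radius $\sqrt d$, and is Lebesgue measure in $y\in\mathbb R^\ell$.

A directional derivative of order $k\le3$ has standard deviation at most $C(\ell/\varrho)^k$. By Dudley's bound and Gaussian concentration, w.h.p.
$$\|\nabla^kh_i(x)\|\le C\sqrt{d\ell}\,(\ell^3/\sqrt d)^k\qquad(k\le2,\ i\le n,\ |x|\le3\sqrt d).\tag{16}$$

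Let $\mathcal C(z)=\{(G,y):\max_l|\langle G_l,z\rangle/\varrho-y_l|\le1\}$. If $|z-z'|\ge10\varrho$, then $\mathcal C(z')$ carries at most $2^{-\ell}$ of the variance of $h_i(z)$. Indeed, an overlap requires $|\langle G_l,z-z'\rangle|\le2\varrho$ for every $l$, and each of these independent events has probability at most $1/2$. In particular, $h_i(z)$ and $h_i(z')$ have covariance at most $2^{-\ell/2}$.

*The instance.* Draw $v\sim\mathcal N(0,I/d)$. Let $t$ be the upper $1/M$ quantile of $\mathcal N(0,1)$, so that $t^2\le\ell$. Define
$$f_i^0=\frac{|x|^2}2-4n\ell\,\varsigma\big(3-|x|/\sqrt d\big)h_i,\qquad f_i=f_i^0-\log(C_1M)\,\psi,$$
$$\psi(x)=\varsigma\Big(2-\sum_ie^{2\ell-h_i(x)}\Big)\ \varsigma\big(\sqrt d+11-|x|\big)\ \varsigma\big(1+\ell(\langle v,x\rangle-t)\big).$$
The first factor of $\psi$ equals $1$ if $\min_ih_i\ge3\ell$. It vanishes near any point where $\min_ih_i\le\ell$.

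W.h.p. $\big||v|-1\big|\le1/\ell$. On this event and (16), we have $\|\nabla^2f_i^0-I\|\le\frac12$, $\|\nabla^2\psi\|\le\ell^C$ and $|\nabla F(0)|^2\le d$. The LSI constant is at least $c/M$, so the instance is admissible after rescaling.

*The target concentrates on $\{\psi>0\}$.* The set $A=\{\langle v,x\rangle\ge t,\ |x|\le\sqrt d+10\}$ has Gaussian mass at least $c/M$. Let $\mathcal Z$ be the average of $\exp(4\ell\sum_ih_i-8n\ell^2)$ under the standard Gaussian conditioned on $A$. Then $\mathbb E\mathcal Z=1$.

Two independent points from this conditioned law are within $10\varrho$ of each other with probability at most $CM^2e^{-d}$. Hence
$$\mathbb E\mathcal Z^2\le\exp(16n\ell^22^{-\ell/2})+CM^2e^{16n\ell^2-d}=1+o(1).$$
The exponential tilt shifts the mean of each $h_i(x)$ to $4\ell$. So the points with $\min_ih_i<3\ell$ contribute at most $ne^{-\ell^2/2}$ to $\mathbb E\mathcal Z$.

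The normalizing constant of the target of $(f_i^0)$, relative to the Gaussian, has expectation at most $e^{8n\ell^2}$. By the Chebyshev and Markov inequalities, with probability at least $0.98$ that target gives $\{\psi=1\}$ mass at least $c/M$. For large $C_1$, we then have $\nu(\psi>0)\ge0.99$. A correct algorithm must therefore output a point with $\psi>0$ with probability at least $0.8$.

*Few queries cannot reach this set.* Run the algorithm on $(f_i^0)$. This run is independent of $v$. It agrees with the true run until a query or the output lies in $\operatorname{supp}\psi$.

Fix an $\ell^{-4}$-net of the ball of radius $3\sqrt d$, with at most $e^{Cd\ell}$ points. When component $i$ is queried in this ball, reveal $\mathcal W_i$ on $\mathcal C(z')$, where $z'$ is the nearest net point. This determines the answer. Queries outside the ball reveal nothing.

Fix $i$ and a net point $z$. The conditional mean of $h_i(z)$ is a martingale with conditionally Gaussian increments. Until a query of component $i$ has $|z'-z|<10\varrho$, its total conditional variance is at most $q2^{-\ell}$. It exceeds $1$ before that time with probability at most $\exp(-2^\ell/(2q))$. This permits a union bound over all $i$ and $z$.

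At the net point nearest to a new query or to the output, the unrevealed part of $h_i$ is centered Gaussian with variance at most $1$. Combining these facts with (16), w.h.p. every query or output in $\operatorname{supp}\psi$ lies within $11\varrho$ of a query of *every* component.

Some component is queried at no more than $q/n$ points $y$, and these points are independent of $v$. W.h.p., $|\langle v,x-y\rangle|\le\ell|x-y|/\sqrt d$ for all pairs of points of the run. Reaching $\operatorname{supp}\psi$ thus requires one of these $y$ to satisfy
$$|y|\le\sqrt d\,(1+C\ell^{-2}),\qquad\langle v,y\rangle\ge t-12/\ell .$$
Since $t^2\le\ell$, each $y$ does so with probability at most $C/M$. Hence $0.8\le Cq/(nM)+o(1)$, which proves Theorem 2. ∎

**Proof of Corollary 2.1.** Theorem 2 gives the lower bound. For $d\le n^2$, the upper bound follows from Theorem 1 and Pinsker's inequality.

For $d>n^2$, use Theorem 1 of Guo et al. (2026). For every $\delta>0$, it samples a 1-smooth target with LSI constant $1/\kappa$ to total variation error $\epsilon<1/4$ using $C_\delta\kappa(d+\kappa+\epsilon^{-1}+|\nabla F(0)|^2)^\delta$ full gradients. Each full gradient costs $n$ queries. ∎
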